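# A Zero–One Law for Universal Image Clustering without Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy images with $n$ i.i.d. pixels are each scrambled by an unknown element of a permutation group. We ask which groups still allow the images to be clustered by scene, and prove that the answer does not depend on the channel. Let $\Lambda$ be the group average of $2^{\text{number of fixed pixels}}$. If $\Lambda\to\infty$, one algorithm is consistent for all channels under which images of a scene are pairwise dependent. Otherwise, consistent clustering is impossible for every channel of full support, even a known one. The main step is a gap theorem for finite permutation groups. It follows that all groups of order at most $\exp(n\log^*n)$ allow universal clustering, and that no fixed iterate of the logarithm can replace $\log^*$. Finally, we determine how many images can be clustered under any given sequence of groups.

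## I. Introduction

Imagine an archive of scans in which the pixels of every scan have been scrambled for privacy. Perhaps each tile has been shuffled, or the rows and columns have been reordered. Aligning two such scans may be hopeless. Can you still tell whether they show the same patient, without knowing anything about the scanners?

Raman and Varshney [1] cluster images by searching for their alignment, under a commutative group of polynomial size. The group is a parameter of their model, so it is natural to ask which groups allow universal clustering at all.

One expects a tradeoff, in which cleaner images tolerate more scrambling. We show that no such tradeoff exists. A sequence of groups either allows clustering for every noisy channel or allows it for none.

### A. Prior Work

Universal delay estimation was analyzed in [3], and universal registration and clustering in [1], [2]. We use the image model of [1] and remove its restrictions on the group.

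Dependence testing under unknown permutations has been studied for particular groups. For permutations of the rows of a database, Bai and Hsing [4] computed the second moment of the likelihood ratio from the cycle index. After work including [5], [6], Jiao, Wu, and Xu [7] found the exact condition for detection under a known row distribution. Unknown linear dependence is treated in [8], and vertex relabelings of graphs in [9]. Our Lem. 2 is the second moment calculation of [4], [9]. We know of no earlier criterion for general groups.

Our test uses reverse hypercontractivity [10], [11]. The idea of applying it to smoothed statistics in hypothesis testing appears in the converses of Liu, van Handel, and Verdú [12].

The closest precedent for our group-theoretic result concerns infinite groups. Following Macpherson [13], Braunfeld [14] proved a gap for stable $\omega$-categorical structures: the number of orbits on $k$-sets grows either slower or faster than every exponential. Slow growth comes from the nested structures of Lachlan [15], and fast growth from grids. The same two patterns appear below. We need bounds uniform over all finite groups, and prove them directly. Related results on finite groups concern few orbits on tuples [16], few orbits on the power set [17], and the distribution of fixed points [18].

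### B. Our Contributions

Let $\mathcal I_\pi$ be the identity block of $\pi$, that is, its set of fixed pixels. Our main result, Thm. 2, says that clustering under groups $\Pi_n$ is possible exactly when
$$\frac1{|\Pi_n|}\sum_{\pi\in\Pi_n}2^{|\mathcal I_\pi|}\to\infty. \tag{1}$$
Neither the quality of the channel nor knowledge of it affects this condition.

Statistical arguments give a necessary condition and a sufficient condition, both depending on the channel. The main work is to show that they coincide. Thm. 1 does so by proving that one exponential moment of $|\mathcal I_\pi|$ controls all the relevant cycle statistics of a finite permutation group.

We then find how large a group must be to prevent clustering. We show that channel thresholds return if either the group structure or pairwise dependence is dropped. Lastly, we extend the large-scale result of [1] to all groups.

## II. Model

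### A. Images and Noise

There are $m\ge2$ images, each with $n$ pixels in $[r]$, where $r\geq 2$. Before transformation, the vectors $(\tilde X^{(1)}_i,\dots,\tilde X^{(m)}_i)$, $i\in[n]$, are i.i.d. with an unknown law $P$. This law combines the scene prior and the channel. Except in Sec. VI, it does not vary with $n$.

**Definition 1.** The law $P$ is *admissible* if $[m]$ has a partition, the *correct clustering*, such that the clusters are mutually independent and any two coordinates in one cluster are dependent. It is *$\epsilon$-dependent* if, in addition, any two coordinates $X,Y$ in one cluster satisfy
$$\max_{\alpha,\beta}\,[P_{XY}(\alpha,\beta)-P_X(\alpha)P_Y(\beta)]\ge\epsilon. \tag{2}$$
A law is *noisy* if it is positive on the product of its marginal supports.

Every admissible law is $\epsilon$-dependent for some $\epsilon>0$. For two images of one scene, being admissible and noisy is the assumption $0<\Delta<\infty$ of [1].

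### B. Image Transformations

Let $\Pi=\Pi_n$ be any known subgroup of the symmetric group $S_n$, where $n$ runs through an infinite set of integers. We observe $X^{(j)}_i=\tilde X^{(j)}_{\pi_j(i)}$, with $\pi_1,\dots,\pi_m$ independent and uniform on $\Pi$.

**Definition 2.** For a finite permutation group $G$ and uniform $\pi\in G$, let
$$\Lambda_G(t)=\mathbb E(1+t)^{|\mathcal I_\pi|},\qquad \Psi_G(a,s)=\mathbb E\prod_{c}(1+as^{|c|}),\qquad Z_G(t)=\Psi_G(1,t).$$
The product runs over all cycles of $\pi$, including fixed points.

Condition (1) reads $\Lambda_{\Pi_n}(1)\to\infty$. We will often use
$$(1+ax)^k\le1+((1+a)^k-1)x,\qquad a\geq0,\ x\in[0,1],\ k\in\mathbb N. \tag{3}$$

**Lemma 1.** Let $G$ act on $D$ points, with $F_k(G)$ orbits on $k$-tuples of distinct points, and let $t>0$.

1. $\Lambda_G(t)=\sum_kF_k(G)t^k/k!$ and $\Lambda_G(t)\ge(1+t)^D/|G|$.
2. $\Lambda_H(t)\le\Lambda_G(t)$ if $H$ is any of the following: an overgroup of $G$ on the same points; the group induced on an orbit; the group induced on the blocks of an invariant partition; the group induced on one such block by its stabilizer.
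3. $\Lambda_G(t)\le Z_G(t)$ and $\Lambda_G(1)\le\Psi_G(2,1/2)$.
4. $Z_G(t)^k\le Z_G(2^kt)$ for $t\le1$ and $k\in\mathbb N$.
5. $\Lambda_{S_D}(t)\le e^t$, and $\Psi_{S_D}(a,s)\le(1-s)^{-a}$ for $a\in\mathbb N$ and $0<s<1$.

*Proof:* Part 1 follows from the binomial theorem and Burnside's lemma. Its lower bound is the contribution of the identity.

For part 2, we check that $F_k(H)\le F_k(G)$. The first two cases are immediate. In the third, every tuple of distinct blocks is the image of a tuple of distinct points. In the fourth, an element carrying one nonempty tuple of a block to another must stabilize the block.

For part 3, discard all cycles longer than one. Part 4 follows from Jensen's inequality and (3).

For part 5, first note that $F_k(S_D)\le1$. Next, color the points using one color of weight $1$ and $a$ colors of weight $s$. By Burnside's lemma, $\Psi$ is the total weight of the orbits of colorings. Under $S_D$, an orbit is determined by the $a$ color counts. ∎

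### C. Performance Metrics

The error probability $P_e$ of a possibly randomized algorithm is the probability that it does not output the correct clustering. No estimate of the transformations is required. An algorithm is *consistent* for $P$ if $P_e\to0$. It is *universal* if its design uses only $\Pi_n$, $m$, and $r$.

## III. Clustering of Two Images

Write $\mathbb B_\rho$ for the law of $n$ i.i.d. pairs of uniform signs with correlation $\rho$. If $L=d\mathbb P/d\mathbb P_0$, the Cauchy–Schwarz inequality gives
$$\mathbb P(A)^2\le\mathbb E_0[L^2]\,\mathbb P_0(A). \tag{4}$$
The event $A$ may also depend on independent randomness. In particular, the two error probabilities of any test sum to at least $1/(4\mathbb E_0L^2)$.

### A. Second Moment

**Lemma 2.** Let $(\tilde X_i,Y_i)$ be i.i.d. with a positive law $Q$ on a finite set $\mathcal X\times\mathcal Y$, where $|\mathcal X|\le r$. Transform $\tilde{\mathbf X}$ by a uniform element of $\Pi$. Let $L$ be the likelihood ratio of the resulting pair against independence. Then
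$$\mathbb E_0L^2\le\Psi_\Pi(r,s)$$
for some $s\in(0,1)$ depending only on $Q$. For uniform signs with correlation $\rho$, we have $\mathbb E_0L^2=Z_\Pi(\rho^2)$.

*Proof:* Let $W(x,y)=Q(x,y)/\sqrt{Q_X(x)Q_Y(y)}$, with singular values $\lambda_0\ge\lambda_1\ge\cdots$. The positive matrix $WW^{\mathsf T}$ fixes the positive vector $\sqrt{Q_X}$. By Perron–Frobenius, $\lambda_0=1$ and all other singular values are less than $1$.

With $\ell=Q/(Q_XQ_Y)$, we have $L=\mathbb E_\pi\prod_i\ell(X_{\pi(i)},Y_i)$. The term of $\mathbb E_0L^2$ indexed by $(\pi,\pi')$ factors over the cycles of $\pi^{-1}\pi'$, which is uniform on $\Pi$. A cycle of length $j$ contributes
$$\operatorname{tr}\big((WW^{\mathsf T})^j\big)=1+\sum_{i\ge1}\lambda_i^{2j}.$$
Both claims follow. ∎

### B. Binary Symmetric Images

The next lemma is a form of reverse hypercontractivity, cf. [11]. We include a short proof.

**Lemma 3.** Let $(U_i,U_i')$, $i\in[n]$, be i.i.d. and finitely valued, with $P_{UU'}\ge\frac12P_UP_{U'}$ pointwise. For nonnegative $f,g$,
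$$\mathbb E[f(\mathbf U)g(\mathbf U')]\ge\big(\mathbb E\sqrt{f(\mathbf U)}\big)^2\big(\mathbb E\sqrt{g(\mathbf U')}\big)^2.$$

*Proof:* First let $n=1$. Write $P_{UU'}=\frac12P_UP_{U'}+\frac12R$, where $R$ is a coupling of the same marginals. We may assume that $\sqrt f$ and $\sqrt g$ have mean $1$. Let their standard deviations be $s_f$ and $s_g$. Under the product law,
$$\mathbb E[fg]=(1+s_f^2)(1+s_g^2)\ge1+2s_fs_g.$$
Under $R$,
$$\mathbb E[fg]\ge2\mathbb E\sqrt{fg}-1\ge1-2s_fs_g.$$
Averaging proves this case.

For general $n$, apply it to the last coordinate. Then apply induction to $(\mathbb E_{U_n}\sqrt f)^2$ and $(\mathbb E_{U'_n}\sqrt g)^2$. ∎

For sign vectors $\mathbf x,\mathbf y$ and $0<\sigma\le1/16$, define
$$L_\sigma(\mathbf x,\mathbf y)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\prod_i(1+\sigma x_iy_{\pi(i)}),\qquad V_\sigma(\mathbf x,\mathbf y)=\mathbb E\,L_\sigma(\mathbf x',\mathbf y')^2.$$
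Here $\mathbf x',\mathbf y'$ are obtained by multiplying each entry of $\mathbf x,\mathbf y$ by an independent sign of mean $1/4$. Both functions are unchanged when either argument is transformed by an element of $\Pi$.

**Lemma 4.** Let $z=Z_\Pi(\sigma^2)$. For every $\rho\in[16\sigma,1]$,
$$\mathbb B_0(V_\sigma>z^{3/2})\le z^{-1/2},\qquad\mathbb B_\rho(V_\sigma\le z^{3/2})\le z^{-1/2}.$$

*Proof:* Under $\mathbb B_0$, the mean of $V_\sigma$ is $z$ by Lem. 2. Markov's inequality gives the first bound.

Write $x_S=\prod_{i\in S}x_i$, so that $L_\sigma=\mathbb E_\pi\sum_S\sigma^{|S|}x_Sy_{\pi S}$. Under $\mathbb B_\rho$, the pair $(\mathbf x',\mathbf y')$ has law $\mathbb B_{\rho/16}$. Hence
$$\mathbb E L_\sigma(\mathbf x',\mathbf y')=\mathbb E_\pi\sum_{S:\,\pi S=S}(\sigma\rho/16)^{|S|}=Z_\Pi(\sigma\rho/16)\ge z.$$

Each value of $(x_i',y_i')$ has probability at most $17/64$. Its conditional probability given $(x_i,y_i)$ is at least $9/64$. So Lem. 3 applies with $f=\mathbf 1\{V_\sigma\le z^{3/2}\}$ and $g=L_\sigma^2$. Writing $\eta=\mathbb Ef$, we obtain
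$$z^{3/2}\eta\ge\mathbb E[fV_\sigma]=\mathbb E[f(\mathbf x,\mathbf y)g(\mathbf x',\mathbf y')]\ge\eta^2z^2.$$
Thus $\eta\le z^{-1/2}$. ∎

### C. Unknown Channels

To use Lem. 4, we convert pixels to nearly uniform signs. The unknown marginals are handled by Le Cam's device of rounding an estimate to a grid.

**Algorithm 1** (pair test, with inputs $\mathbf X,\mathbf Y$ and $\epsilon\in(0,1]$).

1. Set $\sigma=\epsilon/16$, $z=Z_\Pi(\sigma^2)$, and $\delta=\sqrt{(\ln z)/(40n)}$.
2. For each $(\alpha,\beta)\in[r]^2$:
   - Let $u$ and $v$ be the frequencies of $\alpha$ in $\mathbf X$ and of $\beta$ in $\mathbf Y$, rounded down to multiples of $\delta$.
   - Draw independent signs $x_i$ and $y_i$ with means $\mathbf 1\{X_i=\alpha\}-u$ and $\mathbf 1\{Y_i=\beta\}-v$.
3. Link the images if $V_\sigma(\mathbf x,\mathbf y)>z^{3/2}$ for some $(\alpha,\beta)$.

**Lemma 5.** Alg. 1 links independent images with probability at most $13r^2z^{-1/20}$. It fails to link images satisfying (2) with probability at most $13z^{-1/20}$.

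*Proof:* By invariance, we may assume that the images are untransformed. Fix $(\alpha,\beta)$, and put $p=P_X(\alpha)$, $p'=P_Y(\beta)$, and $\rho=P_{XY}(\alpha,\beta)-pp'$. Then $|\rho|\le1/4$. It suffices to show that the comparison for $(\alpha,\beta)$ errs with probability at most $13z^{-1/20}$, both when $\rho=0$ and when $\rho\ge\epsilon$.

First take deterministic $u,v\in[0,1]$ such that $\mu=p-u$ and $\nu=p'-v$ are at most $2\delta$ in absolute value. The sign pairs are i.i.d. with law
$$\tfrac14\big(1+\mu x+\nu y+(\rho+\mu\nu)xy\big).$$
Its $\chi^2$-divergence from $\frac14(1+\rho xy)$ is at most
$$\tfrac43(\mu^2+\nu^2+\mu^2\nu^2)\le16\delta^2.$$
The likelihood ratio against $\mathbb B_\rho$ therefore has second moment at most $e^{16n\delta^2}=z^{2/5}$. By (4) and Lem. 4, the error probability is at most $z^{-1/20}$.

By Hoeffding's inequality, both frequencies are within $\delta$ of their means except with probability $4e^{-2n\delta^2}=4z^{-1/20}$. When they are, the rounded pair $(u,v)$ is one of at most nine deterministic pairs of the kind just considered. A union bound completes the proof. ∎

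## IV. Identity Blocks Control All Cycles

Lem. 5 succeeds when $Z_\Pi(t)$ is large at a small argument. Lem. 2 rules out success when $\Psi_\Pi(r,s)$ is bounded, where $s$ may be close to $1$. We now show that no sequence of groups falls between these conditions.

### A. Group-Theoretic Preliminaries

Write $A_D$ for the alternating group. We use three published facts. The first two rely on the classification of finite simple groups.

- **(G1)** A primitive group of degree $D$ that does not contain $A_D$ has order less than $50D^{\sqrt D}$ [19].
- **(G2)** Every finite simple group is generated by at most two elements [20].
- **(G3)** For $\ell\ge9$, every proper subgroup of $A_\ell$ of index less than $\binom\ell2$ is a point stabilizer [21, Thm. 5.2A].

We also use two elementary facts about a transitive group of degree $D$. The orbits of a normal subgroup form an invariant partition into blocks of equal size. The centralizer of the group in $S_D$ has order at most $D$.

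The following lemma is in the spirit of the order bounds in [22].

**Lemma 6.** There is an absolute constant $C_0$ with the following property. Let $H\le S_D$, $D\ge2$, have a transitive normal subgroup $N\cong T^k$, with $T$ simple. Then either $N=A_D$ or
$$\ln|H|\le C_0\sqrt D\ln^3D.$$

*Proof:* By (G2), $N$ is generated by $2k$ elements, so $|\operatorname{Aut}N|\le|N|^{2k}$. The centralizer of $N$ has order at most $D$. Hence
$$|H|\le D\,|T|^{2k^2}.$$
It suffices to show that $k\le2\log_2D$, and that $\ln|T|=O(\sqrt D\ln D)$ unless $N=A_D$.

Write $N=T_1\times\dots\times T_k$. Number the factors so that $T_1,\dots,T_j$ is a minimal collection with transitive product. For $i\le j$, the orbit partition of $T_1\cdots T_i$ is strictly coarser than that of $T_1\cdots T_{i-1}$, since otherwise $T_i$ could be omitted. The orbit size thus at least doubles each time, and $j\le\log_2D$. The remaining factors centralize a transitive group, so $|T|^{k-j}\le D$. This proves the bound on $k$.

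If $T$ is abelian or $k>j$, the centralizer bound gives $|T|\le D$. Assume now that $T$ is nonabelian and $k=j$. Let $\ell$ be the least index of a proper subgroup of $T$. Then $\ell\le D$, and $T$ acts faithfully and primitively on $\ell$ points.

Suppose that $k\ge2$. Every orbit of $T_1$ has at least $\ell$ points. Since $T_2$ permutes these orbits nontrivially, there are at least $\ell$ of them. Thus $\ell\le\sqrt D$, and $|T|\le\ell!$ gives the required bound.

Suppose that $k=1$. By (G1), we may assume that $T\cong A_\ell$. We may also assume that $\ell\ge9$, since otherwise $|T|$ is bounded. By (G3), either $D=\ell$ and $N=A_D$, or $D\ge\binom\ell2$. In the latter case $\ell\le2\sqrt D$, and $|T|\le\ell!$ again suffices. ∎

### B. Layers

**Definition 3.** Let $G$ be transitive. An invariant partition into blocks of size at least two is a *$b$-layer* if one of the following holds.

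- **(L1)** The blocks have size at most $b$.
- **(L2)** The blocks are grids with $q\le b$ rows and $D>b$ columns, and $G$ maps columns to columns. For each block $\Gamma$, the group $G$ contains the group $A_\Gamma\cong A_D$ of even column permutations of $\Gamma$. These preserve each row and fix every point outside $\Gamma$.

**Lemma 7.** For all $t>0$ and $B\ge1$, there is an integer $b\ge9$ such that every transitive $G$ of degree at least two with $\Lambda_G(t)\le B$ has a $b$-layer.

*Proof:* Choose $b\ge9$ so that
$$(1+t)^{b^2}>B\,(b!)^2,\qquad(1+t)^D>B\,e^{C_0\sqrt D\ln^3D}\ \text{ for all }D>b. \tag{5}$$
Let $N$ be a minimal normal subgroup of $G$. It is a direct product $T_1\times\dots\times T_k$ of isomorphic simple groups. Its orbits have a common size $D\ge2$. If $D\le b$, they satisfy (L1). Assume that $D>b$.

Let $\Delta$ be an orbit of $N$, and let $H$ be the group induced on $\Delta$ by its stabilizer in $G$. Lem. 1 gives $|H|\ge(1+t)^D/B$. The image of $N$ in $H$ is transitive, normal, and a power of a simple group. By Lem. 6 and (5), it is the alternating group of $\Delta$.

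The images of the $T_i$ are commuting normal subgroups that generate this nonabelian simple group. Therefore exactly one $T_i$ acts nontrivially on $\Delta$, and $T_i\cong A_D$.

It follows that the supports $\Gamma_i$ of the $T_i$ partition the points. Conjugation by $G$ permutes the $T_i$, as they are the minimal normal subgroups of $N$. So this partition is invariant, and each $\Gamma_i$ consists of the same number $q$ of orbits of $N$.

By (G3), $T_i$ acts naturally on each of these orbits. We may thus identify $\Gamma_i$ with $[q]\times[D]$, with $T_i$ acting on the second coordinate. The rows are the orbits of $T_i$. The columns are the classes of points having the same stabilizer in $T_i$. These descriptions are preserved by conjugation, so $G$ maps rows to rows and columns to columns.

It remains to bound $q$. The stabilizer of $\Gamma_i$ induces a subgroup of $S_q\times S_D$ on this grid. If $q\ge b$, then
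$$B\ge\Lambda_{S_q\times S_D}(t)\ge\Lambda_{S_b\times S_b}(t)\ge\frac{(1+t)^{b^2}}{(b!)^2},$$
contradicting (5). The outer inequalities are from Lem. 1. For the middle one, consider tuples in a $b\times b$ subgrid. Under either group, two such tuples are equivalent exactly when they have the same pattern of equal rows and equal columns. Thus (L2) holds. ∎

**Lemma 8.** For $a,b\in\mathbb N$ and $s\in(0,1)$, there is $a'\in\mathbb N$ with the following property. If $\bar G$ is the group induced by $G$ on the blocks of a $b$-layer, then
$$\Psi_G(a,s)\le\Psi_{\bar G}(a',s).$$

*Proof:* Put $a_1=(1+a)^b-1$ and $a'=\lceil2(1-s)^{-a_1}/s\rceil$, so that $a'\ge a_1$.

Under (L1), a cycle of $j$ blocks carries at most $b$ cycles of points, each of length at least $j$. By (3), these contribute at most $1+a_1s^j$, which proves the claim.

Under (L2), apply the same argument to the partition into columns. It bounds $\Psi_G(a,s)$ by $\mathbb E\prod_c(1+a_1s^{|c|})$, where $c$ now runs over cycles on columns.

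Write the uniform group element as $hg$, with $g$ uniform in $G$ and $h=(h_\Gamma)$ independent and uniform in $\prod_\Gamma A_\Gamma$. Condition on $g$, and let $(\Gamma_1,\dots,\Gamma_j)$ be one of its cycles on blocks. Then $(hg)^j$ induces a permutation $\tau$ of the columns of $\Gamma_1$. Each $l$-cycle of $\tau$ corresponds to one $jl$-cycle of $hg$ on columns.

The permutation $\tau$ depends only on $h_{\Gamma_1},\dots,h_{\Gamma_j}$, so different cycles of blocks give independent permutations. Moreover, $h_{\Gamma_1}$ enters $\tau$ exactly once, as its last factor. Hence $\tau$ is uniform on a coset of $A_D$, and its density relative to the uniform law on $S_D$ is at most $2$. By Lem. 1,
$$\mathbb E\Big[\prod_{c\text{ of }\tau}(1+a_1s^{j|c|})-1\Big]\le2\big((1-s^j)^{-a_1}-1\big)\le a's^j.$$
The last step uses convexity of $x\mapsto(1-x)^{-a_1}-1$ on $[0,s]$. Multiply over the cycles on blocks and average over $g$. ∎

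### C. The Gap Theorem

**Theorem 1.** For all $t,a>0$, $B\ge1$, and $s\in(0,1)$, there is a finite $C=C(t,B,a,s)$ such that every finite permutation group $G$, of any degree, satisfies
$$\Lambda_G(t)\le B\quad\Longrightarrow\quad\Psi_G(a,s)\le C.$$

*Proof:* We may take $a$ to be an integer. First let $G$ be transitive. Apply Lem. 7 and pass to the group induced on the blocks. It is transitive and still satisfies the hypothesis, by Lem. 1. Repeat until one point remains.

This produces a chain of strictly coarser $G$-invariant partitions. The step at which two points first share a block is constant on each orbit of pairs. So the number of steps is at most
$$F_2(G)\le2B/t^2. \tag{6}$$
On a single point, $\Psi(a,s)=1+as$. Applying Lem. 8 at each step gives a bound depending only on $t,B,a,s$.

A general $G$ has $k=F_1(G)\le B/t$ orbits. The groups $G_1,\dots,G_k$ induced on them satisfy the hypothesis. Hölder's inequality and (3) give
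$$\Psi_G(a,s)\le\prod_{i=1}^k\Psi_{G_i}\big((1+a)^k-1,s\big)^{1/k},$$
and the transitive case applies. ∎

**Remark 1.** Once the layers are found, the proof uses only their number and the number of orbits. Thus $\Lambda_{\Pi_n}(1)$ is bounded exactly when there are boundedly many orbits, each reduced to a point by boundedly many $b$-layers, with $b$ bounded.

## V. Multi-image Clustering

Let $\Phi_\epsilon$ run Alg. 1 on every pair of images and output the connected components of the links. By Lem. 5, every $\epsilon$-dependent law satisfies
$$P_e(\Phi_\epsilon)\le7r^2m^2\,Z_\Pi(\epsilon^2/256)^{-1/20}. \tag{7}$$

### A. The Zero–One Law

**Theorem 2.** Let $(\Pi_n)$ be any sequence of permutation groups.

1. If (1) holds, one universal algorithm is consistent for every admissible law.
2. If (1) fails, then for every noisy law $P$, no test distinguishes $P$ from the product of its marginals with both error probabilities tending to zero. This holds even if the test knows $P$.

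*Proof:* Assume (1). We claim that $Z_{\Pi_n}(t)\to\infty$ for every $t>0$. Otherwise $\Lambda_{\Pi_n}(t)\le Z_{\Pi_n}(t)$ is bounded along a subsequence. By Thm. 1, so is $\Psi_{\Pi_n}(2,1/2)\ge\Lambda_{\Pi_n}(1)$, contradicting (1).

Let $\epsilon_n\in(0,1)$ be the unique solution of $\epsilon Z_{\Pi_n}(\epsilon^2/256)=1$. It depends only on $\Pi_n$, and the claim gives $\epsilon_n\to0$. Every admissible law is $\epsilon_n$-dependent for large $n$. By (7),
$$P_e(\Phi_{\epsilon_n})\le7r^2m^2\epsilon_n^{1/20}\to0.$$

Now assume that (1) fails, and pass to a subsequence on which $\Lambda_{\Pi_n}(1)$ is bounded. For $0\le j<m$, let $\mathbb P^{(j)}$ be the law of the observations when each of the first $j$ images is made independent of all the others, keeping its marginal.

Apply Lem. 2 to image $j$ and the tuple of untransformed images $j+1,\dots,m$. The earlier images and the later transformations are independent randomness, common to $\mathbb P^{(j-1)}$ and $\mathbb P^{(j)}$. By Thm. 1 and (4), there is a constant $C$ with
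$$\mathbb P^{(j-1)}(A)^2\le C\,\mathbb P^{(j)}(A)$$
for all $1\le j<m$ and all events $A$. Hence any events whose probability vanishes under the product law $\mathbb P^{(m-1)}$ also have vanishing probability under $\mathbb P^{(0)}$. Apply this to the event that the test decides for $P$. ∎

### B. Examples and Group Size

Lem. 1 settles many cases immediately. For nested shuffles, we also use the following bound, where $\tau$ is uniform on $S_D$:
$$\Lambda_{H\wr S_D}(1)=\mathbb E\,\Lambda_H(1)^{|\mathcal I_\tau|}\le e^{\Lambda_H(1)-1}. \tag{8}$$

| Transformations | Clustering is possible |
|---|---|
| Permute the rows of an $M\times k$ image | iff $k\to\infty$, cf. [7] |
| Permute its rows and its columns | iff $\min(M,k)\to\infty$ |
| Shuffle within each tile of $k$ pixels | iff $n/k\to\infty$ |
| Shuffle within tiles and also permute the tiles | never |
| Permute the children of every node of a full quadtree | always |
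| Relabel vertices, when pixels are vertex pairs | always, cf. [9] |

The third row separates clustering from registration. Pixels with the same value in the same tile are interchangeable under the posterior. So any estimator correctly matches an expected fraction of at most $r/k$ of the pixels. When $k\to\infty$ and $k=o(n)$, this fraction vanishes, yet universal clustering succeeds.

Write $\ln^{(d)}$ for the $d$-fold iterated logarithm.

**Corollary 1.** If $\ln|\Pi_n|=O(n\ln^{(d)}n)$ for every fixed $d$, then (1) holds. For each fixed $d$, there is a sequence with $\ln|\Pi_n|=O(n\ln^{(d)}n)$ for which (1) fails.

*Proof:* Suppose that $\Lambda_\Pi(1)\le B$ and $\ln|\Pi|\le vn$, where $B$ is an integer and $v\ge1$. Some orbit has $n'\ge n/B$ points. The group $G$ induced on it satisfies $\ln|G|\le vBn'$.

Take the chain from the proof of Thm. 1, with $t=1$. Its block sizes $w_i$ increase from $w_0=1$ to $n'$ in at most $2B$ steps, by (6). An (L1) step has $w_{i+1}\le bw_i$. An (L2) step has $w_{i+1}=qDw_i$, and a quotient of $G$ contains $A_D^{n'/w_{i+1}}$. Since $D!/2\ge D^{D/2}$ for $D\geq 9$, this forces $\ln D\le2vBbw_i$.

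In both cases, $w_{i+1}\le e^{y_i}$, where $y_i=3Bbvw_i$. Thus $y_{i+1}\le y_ie^{y_i}\le\exp\exp y_i$. For large $n$, it follows that
$$3Bbv\ge\ln^{(4B)}(n/B).$$
This is incompatible with $v=O(\ln^{(4B+1)}n)$, which proves the first claim.

For the second, take $S_{D_1}\wr\dots\wr S_{D_d}$ on $n=D_1\cdots D_d$ points. Here the smallest blocks have size $D_1\to\infty$, and $D_{i+1}=2^{D_i}$. By (8), $\Lambda_\Pi(1)$ is bounded. Also,
$$\frac{\ln|\Pi|}n\le\sum_{i=1}^d\frac{\ln D_i}{D_1\cdots D_{i-1}}\le\ln D_1+d=O(\ln^{(d)}n).\qquad∎$$

The first claim covers all groups of order at most $\exp(n\log^*n)$, where $\log^*n$ is the number of logarithms needed to bring $n$ below $1$. In particular, it covers all solvable groups, whose order is at most exponential in $n$ [21, Sec. 5.8].

### C. Where Thresholds Return

The zero–one law fails for sets that are not groups, for dependence that is not pairwise, and for exponential consistency.

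**Theorem 3.** Each task below is possible for $\rho=0.9$ and impossible for $\rho=0.4$. In each, the competing hypothesis is that all pixels are independent uniform signs.

1. Consistent detection of $\mathbb B_\rho$, with transformations uniform on a suitable set of permutations.
2. Consistent detection of three images with pixel law $(1+\rho x_0x_1x_2)/8$, under all row permutations of an $M\times k$ image with $k=\lceil6\ln M\rceil$.
3. Detection of $\mathbb B_\rho$ with error $e^{-\Omega(n)}$, under the group of part 2.

*Proof:* In part 1 we use sets of size $K=\lceil1.1^n\rceil$. In all three parts there are then at most $e^{n/3}$ relative alignments, for large $n$.

For $\rho=0.9$, declare dependence if, in some alignment, the pixelwise products sum to at least $0.85n$. By Hoeffding's inequality, the false alarm probability is at most $e^{n/3-0.36n}$. The miss probability is also exponentially small.

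Now let $\rho=0.4$ and $t=\rho^2=0.16$. We bound second moments and apply (4).

For part 1, draw $\pi_1,\dots,\pi_K$ independently and uniformly from $S_n$. As in Lem. 2, $\mathbb E_0L^2$ is an average over quadruples $(i,j,i',j')$. The term averaged is $\prod_c(1+t^{|c|})$, over the cycles of $\pi_{i'}^{-1}\pi_{j'}\pi_j^{-1}\pi_i$. This permutation is uniform whenever some index occurs exactly once. The other quadruples form a fraction at most $3/K^2$. The expected second moment is therefore at most
$$(1-t)^{-1}+3(1.16/1.21)^n<3/2$$
for large $n$. The $\pi_i$ are distinct with probability tending to one, so some set of size $K$ has $\mathbb E_0L^2\le3$.

For parts 2 and 3, let the number of images be $d+1$, so that $d=2$ and $d=1$ respectively. Expanding $L$ in monomials gives
$$\mathbb E_0L^2=\mathbb E\sum_{S:\,g_1S=\dots=g_dS=S}t^{|S|}=\mathbb E\prod_o(1+a_{|o|}).$$
Here $g_1,\dots,g_d$ are independent uniform row permutations, $o$ runs over the orbits on rows of the group they generate, and
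$$a_j=(1+t^j)^k-1\le k(1+t)^kt^j=O(M^{0.9})\,t^j.$$

Expand the product over families of orbits. Consider families of disjoint sets of rows with $c_j$ sets of size $j$, and put
$$u=\sum_jjc_j\le M,\qquad R=\frac{M!}{(M-u)!\prod_j(j!)^{c_j}}.$$
There are $R/\prod_jc_j!$ such families. All sets of a given family are invariant with probability $R^{-d}$. Hence
$$\mathbb E_0L^2\le\sum_{(c_j)}R^{1-d}\prod_j\frac{a_j^{c_j}}{c_j!}.$$

For $d=1$, this is at most $\exp(\sum_ja_j)=e^{o(n)}$, which proves part 3. For $d=2$, use $M!/(M-u)!\ge(M/e)^u$ and $j!\le M^{j-1}$ to get $R^{-1}\le\prod_j(e^j/M)^{c_j}$. Since $et<1$,
$$\mathbb E_0L^2\le\exp\Big(\frac1M\sum_je^ja_j\Big)\to1.\qquad∎$$

## VI. Large-scale Clustering of Images

We now let the number of images $m=m_n$ grow, with $r$ fixed. For the groups of [1], the required resolution is $n=\Theta(\log m)$. For a general group, $\ln Z_\Pi$ takes the place of $n$.

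**Theorem 4.** The following are equivalent.

1. There is a universal algorithm whose error tends to zero uniformly over $\epsilon$-dependent laws on $m_n$ images, for every fixed $\epsilon>0$.
2. $m_n=o(Z_{\Pi_n}(t))$ for every $t>0$.

*Proof:* For necessity, fix $\epsilon<1/4$ and form $\lfloor m/2\rfloor$ independent pairs of images, leaving any remaining image independent. Give each pair the law $\mathbb B_0$ or $\mathbb B_{4\epsilon}$ according to its own fair coin. Every resulting law is $\epsilon$-dependent.

By Lem. 2 and (4), the Bayes error for one coin is at least $1/(8Z_\Pi(16\epsilon^2))$. The posterior factors over the pairs, and correct clustering determines every coin. So every algorithm has, for some $\epsilon$-dependent law,
$$P_e\ge1-\Big(1-\frac1{8Z_\Pi(16\epsilon^2)}\Big)^{\lfloor m/2\rfloor}.$$
This vanishes only if $m=o(Z_\Pi(16\epsilon^2))$. Since $Z_\Pi$ is increasing, statement 2 follows.

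For sufficiency, (7) and part 4 of Lem. 1, with $k=40$, give
$$P_e(\Phi_\epsilon)\le7r^2\Big(\frac m{Z_\Pi(2^{-48}\epsilon^2)}\Big)^2.$$
Under statement 2, this vanishes for every fixed $\epsilon$. It therefore also vanishes along some sequence $\epsilon_n\to0$ that depends only on $(\Pi_n,m_n)$. Use $\Phi_{\epsilon_n}$. ∎

**Corollary 2.** Fix $\epsilon\in(0,1]$. There is $\gamma>0$ such that $P_e(\Phi_\epsilon)\le7r^2m^2e^{-\gamma n}$ for every commutative $\Pi\le S_n$ and every $\epsilon$-dependent law.

*Proof:* A commutative group induces a regular group on each orbit. On an orbit of size $D$, the induced group has
$$\Lambda(t)=1+\frac{(1+t)^D-1}D\ge e^{c(t)D}$$
for some $c(t)>0$ independent of $D$. Indeed, $D^{-1}\ln\Lambda(t)$ is positive and tends to $\ln(1+t)$.

The group $\Pi$ lies in the direct product of these induced groups, and $\Lambda$ is multiplicative over that product. Lem. 1 gives $Z_\Pi(t)\ge e^{c(t)n}$. Now apply (7). ∎

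Thus $O(\log m)$ pixels suffice for clustering under every commutative group. The assumptions of [1] on group size, cycle counts, and identity blocks are not needed for this task.

## VII. Conclusion

Whether noisy, pairwise dependent images can be clustered is a property of the transformation group alone, and it is decided by the identity blocks through (1). The only obstruction is a bounded hierarchy of small blocks and essentially complete shuffles. Under all other groups, clustering needs neither registration nor knowledge of the channel.

Our algorithm averages over the group and is not computationally efficient in general. It remains open which groups allow universal clustering in polynomial time, and whether the zero–one law extends to scenes with dependent pixels.
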